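# Renormalized Levenberg–Marquardt Training of Physics-Informed Neural Networks at a Cost Polylogarithmic in the Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier features on a learned latent representation improve physics-informed neural networks (PINNs) on oscillatory and sharply layered solutions. Whether learning the basis changes the order of the cost has remained unclear. We show that it can reduce the cost exponentially. We propose the renormalized Levenberg–Marquardt PINN (RLM-PINN). Its lower level solves the partial differential equation (PDE) at low frequencies only. Its upper level fits a single Fourier layer that sends each of these solutions to the solution at a fixed multiple of its frequency. We prove that this layer remains accurate at all higher frequencies, so that it can be composed with itself. Starting from zero coefficients, the method reaches uniform error $\varepsilon$ at frequency $F$ in $(F/\varepsilon)^{o(1)}$ operations, and in $(\log(F/\varepsilon))^{O(1)}$ operations under Gevrey regularity. The result holds for polynomially well-posed nonlinear systems, wherever the solution has a nondegenerate multiphase wave expansion or front expansion. The algorithm is not given the phases, the profiles or the position of the front. We verify the hypotheses for viscous Burgers shocks, the semiclassical cubic Schrödinger equation, and linear waves that have passed through caustics.

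## 1. Introduction

Waves of frequency $F$ and shocks of width $1/F$ are expensive to compute, because a uniform discretization needs a number of unknowns that grows like a power of $F$. Methods that avoid this growth are built around a particular asymptotic form. Examples include hybrid methods for scattering [1], two-scale schemes for oscillations with a known phase [2], and phase-function methods for ordinary differential equations [3].

PINNs [4] need only the residual of the equation, but they learn high frequencies slowly, a phenomenon called *spectral bias* [5]. Random Fourier features [6,7] are the usual remedy, and Ming and Yu [8] prove their spectral accuracy as a fixed basis. On the optimization side, global convergence is known in the limit of infinite width [9,10], and local convergence is known for quasilinearization on a fixed basis [11]. These results do not remove the cost of resolving the smallest scale.

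Another line of work uses an inexpensive solution to compute a harder one. Fang et al. [12] learn ray directions from a Helmholtz solve at frequency $\sqrt F$, and then use $O(F^d)$ unknowns in dimension $d$. Perdikaris et al. [13] regress a high-fidelity model on a low-fidelity one. Lee et al. [14] add derivatives of the latter as inputs, motivated by embedding theorems. Stacked PINNs feed each network's output to the next [15], for instance while the viscosity decreases [16]. Experiments on transfer between frequencies find that phase information deteriorates rapidly as the gap grows [17].

Our starting point is the work of Wu et al. [18,19]. Their FALM-PINN applies Fourier features to a learned latent representation, and alternates Levenberg–Marquardt (LM) steps for the coefficients with gradient steps for the representation. Its accuracy on high-frequency and nonlinear problems suggests that a learned basis can overcome spectral bias. However, its analysis concerns convergence to critical points, and its experiments increase the bandwidth and the number of samples with $F$. Can a learned Fourier-enhanced basis provably solve a nonlinear PDE without this growth?

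We answer this question with a different update of the representation. We make three contributions.

1. We show that LM with continuation converges to the PDE solution at polynomial cost, with finitely many features and collocation points (Proposition 1).
2. We show that waves and fronts admit a *renormalization map* between frequencies, and that low-frequency solutions determine it at every higher frequency (Lemmas 3 and 4).
3. We prove that composing the learned map gives a subpolynomial or polylogarithmic total cost (Theorem 1), whereas every fixed basis needs at least order $F$ functions on one of our examples.

The use of derivatives as latent coordinates is due to [14], and the creation of oscillations by composition is familiar from depth separation [20]. To our knowledge, the extrapolation to frequencies outside the training range and the resulting complexity bound are new.

Section 2 fixes the notation. Section 3 presents the method and its analysis. Section 4 verifies the hypotheses for three equations, and Section 5 discusses the limitations.

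## 2. Background

### 2.1. Physics-informed neural networks

Let $\Omega\subset\mathbb R^n$ be a closed box, one of whose coordinates may be time. Consider a family of problems indexed by $F\ge0$,
$$
\mathscr N_F[u]=f_F\ \text{ in }\Omega,\qquad \mathscr B[u]=g_F\ \text{ on }\Gamma\subseteq\partial\Omega,
\tag{1}
$$
with solutions $u_F:\Omega\to\mathbb R^m$. The value $\mathscr N_F[u](x)$ is a $C^2$ function of the derivatives of $u$ at $x$ of order at most $k$. Each component of $\mathscr B[u]$ is a constant-coefficient linear combination of traces of these derivatives on one face or on two opposite faces. We write $\mathscr L_F$ for the linearization of $(\mathscr N_F,\mathscr B)$ at $u_F$, and $h=1/F$.

Given interior and boundary collocation points $X$, let $\|\cdot\|_X^2$ be the sum of the mean squares of the components over their points. For a model $u_\beta$, the PINN loss is
$$
\|r(\beta)\|_X^2,\qquad r(\beta)=\big(\mathscr N_F[u_\beta]-f_F,\ \mathscr B[u_\beta]-g_F\big).
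$$
We work in exact arithmetic. Drawing a Gaussian number, evaluating a sine, and evaluating the pointwise functions in (1) or their first derivatives each count as one operation.

### 2.2. Fourier feature mapping

For a matrix $\mathbf B\in\mathbb R^{D\times d}$ with independent $\mathcal N(0,\sigma^2)$ entries and rows $b_i$, define
$$
\gamma_D(y)=\frac1{\sqrt D}\begin{bmatrix}\cos(2\pi \mathbf By)\\ \sin(2\pi \mathbf By)\end{bmatrix},
\qquad G_\Theta(y)=\Theta^\top\gamma_D(y).
$$
Coefficients carry the Euclidean norm. All sizes will be powers of one large integer $N$. By *features for scale $\lambda$* we mean the choice
$$
\sigma=\lambda^2N^3,\qquad D=N(\sigma N^4)^d.
\tag{2}
$$

### 2.3. Regularity classes

We treat two settings at once.

| Setting | Admissible sequence $(A_j)$ | Negligible quantity |
|---|---|---|
| Smooth | any positive sequence | $O(N^{-j})$ for every $j$ |
| Gevrey | $C^{j+1}(j!)^s$ for some $C,s$ | $O(\exp(-N^c))$ for some $c>0$ |

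A function $w$ is *regular* if $\|\partial^\alpha w\|_\infty\le A_{|\alpha|}$ for an admissible sequence. Regular cutoff functions exist. Regularity is preserved by sums, products, derivatives, compositions and the implicit function theorem [21,22].

Let $\lambda\geq1$ be a fixed power of $N$. A family of functions *has scale $\lambda$* if, uniformly over the family,
$$
\|\partial^\alpha w\|_\infty\le N^CA_{|\alpha|}\lambda^{|\alpha|}\quad\text{for all }\alpha.
$$
By the Leibniz and Faà di Bruno formulas, this property is preserved by sums, products, derivatives of fixed order and composition on the right with a regular map.

The symbol $\eta_N$ denotes a negligible quantity. It may change from line to line, as may the constants $C,c>0$, which never depend on $N$, $F$ or the tolerance. Both $N^C\eta_N$ and $\sqrt{\eta_N}$ are negligible. So is
$$
\min_{j_0\le j\le N}A_j(C/N)^j
\tag{3}
$$
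for each fixed $j_0$; in the Gevrey setting, take $j=\lfloor N^{1/(2s)}\rfloor$ with $s\ge1$. All statements below are for sufficiently large $N$.

## 3. The RLM-PINN framework

The method takes a box $Q\subseteq\Omega$ on which the solution is wanted, a size $N$, a tolerance $\tau$, and two integers $q\ge0$ and $\ell\ge1$. Any $q,\ell$ large enough for the assumptions of Section 3.4 will do. Put
$$
p=1+n+m\binom{n+q}{n},\qquad \kappa=13\ell p,\qquad h_*=N^{-\kappa},\qquad F_*=N^{\kappa+13}.
$$

### 3.1. The upper-level problem

Our latent representation is $(h,x,z_h(x))\in\mathbb R^p$, where
$$
z_h(x)=\big(h^{|\alpha|}\partial^\alpha u_{1/h}(x)\big)_{|\alpha|\le q}.
$$
We seek one Fourier layer that sends it to $z_{h/N}(x)$. Appendix A gives an explicit example of such a map.

Let $Y$ be a uniform grid in $Q$ with spacing between $\frac12h_*N^{-24}$ and $h_*N^{-24}$. The training set is
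$$
\mathcal T=\{ih_*N^{-12}:1\le i\le N^{12}\}\times Y.
$$
The lower level supplies approximations $\hat z_h$ of $z_h$ for $1/h\le F_*$. Using features for scale $N$ in dimension $p$, we compute
$$
\hat\Theta=\arg\min_\Theta\ \frac1{|\mathcal T|}\sum_{(h,x)\in\mathcal T}
\big|G_\Theta(h,x,\hat z_h(x))-\hat z_{h/N}(x)\big|^2+\tau^2\|\Theta\|^2.
\tag{4}
$$
This is one damped linear least-squares solve.

### 3.2. The lower-level problem

We take $u_\beta(x)=G_\beta(x)$, with features for scale $\lambda_1=N^{\ell(\kappa+14)}$ in dimension $n$. Denote their bandwidth and number by $\sigma_1$ and $D_1$. The collocation points form uniform grids in $\Omega$ and on its faces, with spacing between $\frac12(\sigma_1N^5)^{-1}$ and $(\sigma_1N^5)^{-1}$.

Let $H$ be the power of $N$ specified in Section 3.4.2; its exponent depends only on $n,m,k,q,\ell$. To solve (1) at a frequency $F'\le F_*$, we start from $\beta=0$ at frequency zero and advance to $F'$ in $\lceil F'H^{10}\rceil$ equal increments. After each increment we take $N$ LM steps,
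$$
\beta^+=\arg\min_{\beta'}\ \|r(\beta)+\mathbf J(\beta)(\beta'-\beta)\|_X^2+\delta_j^3\|\beta'-\beta\|^2,
\qquad \delta_j=\max\{2^{1-j}H^{-9},\tau\},
\tag{5}
$$
for $j=0,\dots,N-1$, where $\mathbf J$ is the Jacobian of $r$. The scaled derivatives of the final $u_\beta$ define $\hat z_{1/F'}$.

### 3.3. Global training procedure

**Algorithm 1 (RLM-PINN).**

- *Phase 1: Low-frequency solves.* Draw the two feature matrices. Compute $\hat z_h$ and $\hat z_{h/N}$ for each $h$ occurring in $\mathcal T$.
- *Phase 2: Basis learning.* Solve (4), and put $\hat G=G_{\hat\Theta}$.
- *Phase 3: Composition.* Given $F\ge N^\kappa$, write $F=N^LF'$ with $L$ an integer and $N^\kappa\le F'<N^{\kappa+1}$. Put $h_l=N^{-l}/F'$. Compute $z^{(0)}=\hat z_{h_0}$ by the lower-level solver, and define
$$
z^{(l+1)}(x)=\hat G\big(h_l,x,z^{(l)}(x)\big),\qquad 0\le l<L.
\tag{6}
$$
Return the network $\hat u_F$ given by the $\alpha=0$ components of $z^{(L)}$.

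**Remark 1 (Relation to FALM-PINN).** As in [19], the output is a linear combination of Fourier features of a learned latent representation, and the coefficient solver is LM. Here the hidden layers are copies of the output layer, and (4) replaces their gradient updates. The same $\hat G$ serves every target frequency.

### 3.4. Theoretical analysis

The first assumption allows every constant in the PDE to deteriorate polynomially with $F$. It also allows a loss of derivatives.

**Assumption 1 (Polynomial well-posedness).** We have $u_0=0$, and the following hold with $\bar F=2+F$.

1. The solution $u_F$ and the coefficients of $\mathscr L_F$ satisfy $\|\partial^\alpha\,\cdot\,\|_\infty\le A_{|\alpha|}\bar F^{\ell(|\alpha|+1)}$ for an admissible sequence. The second derivatives of $\mathscr N_F$ with respect to $(\partial^\alpha u)_{|\alpha|\le k}$ are bounded by $\bar F^\ell$ within distance one of $(\partial^\alpha u_F)_{|\alpha|\le k}$.
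2. For all smooth $v$, we have $\|v\|_{L^1(\Omega)}\le\bar F^\ell\|\mathscr L_Fv\|_{C^\ell}$.
3. For $0\le F'\le F$, we have $\|u_F-u_{F'}\|_{L^1(\Omega)}\le\bar F^\ell(F-F')$.

The second assumption is the existence of an asymptotic expansion to all orders. For a profile $U(h,x,\theta)$ and a phase $\phi(x)$, define
$$
Z=(Z_\alpha)_{|\alpha|\le q},\qquad
Z_\alpha=\prod_{i=1}^n(h\partial_{x_i}+\partial_i\phi\cdot\partial_\theta)^{\alpha_i}U.
$$
Thus $Z(h,x,\phi(x)/h)$ lists the scaled derivatives of $U(h,x,\phi(x)/h)$. Write $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Assumption 2 (Wave or front structure).** The quantity
$$
\|u_{1/h}-U(h,\cdot,\phi/h)\|_{L^1(Q)}
$$
is negligible in $1/h$, where $U$ is defined for $0\le h\le\bar h$ and one of the following holds.

**(W)** For some $r\ge0$, the phase $\phi:Q\to\mathbb R^r$ is regular, and $U$ is regular on $[0,\bar h]\times Q\times\mathbb T^r$. At each $x\in Q$:

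- (W1) the vectors $\partial^\alpha\phi(x)$, $1\le|\alpha|\le\ell$, span $\mathbb R^r$;
- (W2) the map $\theta\mapsto Z(0,x,\theta)$ is an embedding of $\mathbb T^r$.

**(S)** We have $Q=Q'\times I$ and $\phi(x)=x_n-\chi(x')$, where $\chi$ is regular with values in the interior of $I$. The profile is smooth for $\theta\in\mathbb R$, and there are regular functions $U_\pm(h,x)$ and an admissible sequence with
$$
|\partial^\alpha_{h,x,\theta}(U-U_\pm)|\le A_{|\alpha|}e^{-c|\theta|}\qquad(\pm\theta\ge0).
$$
Whenever $\phi(x)=0$, the first component satisfies $\partial_\theta U^1(0,x,\theta)\ne0$ for all $\theta$.

The algorithm uses none of $r,\phi,U,\chi$, and does not need to know which case holds. In case (S), $Z$ satisfies the same decay estimates as $U$, with limits that we denote by $Z_\pm$.

**Remark 2 (The embedding condition).** Suppose that $U(0,x,\cdot)$ is analytic and has no nonzero period in $\mathbb T^r$, and that $\nabla(j\cdot\phi)(x)\ne0$ for all $j\in\mathbb Z^r\setminus\{0\}$. Then (W2) holds near $x$ for some $q$.

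Indeed, the values $Z_\alpha(0,x,\theta)$ for all $\alpha$ determine the analytic function $y\mapsto U(0,x,\theta+D\phi(x)y)$. The subgroup $D\phi(x)\mathbb R^n$ is dense in $\mathbb T^r$, so they determine $U(0,x,\theta+\cdot)$ and hence $\theta$. Likewise, a nonzero tangent vector annihilating all $Z_\alpha$ would generate periods. By compactness, finitely many $Z_\alpha$ give an immersion. This immersion separates nearby points, and finitely many more $Z_\alpha$ separate the remaining pairs.

#### 3.4.1. Sampling and approximation

The next two lemmas use the norming-set argument of Jetter, Stöckler and Ward [23]. Throughout, $K\subset\mathbb R^d$ is a fixed box, $\nu\ge0$ is a fixed integer, and density is measured in the maximum norm.

**Lemma 1 (Sampling).** *If $w$ has scale $\lambda$ on $K$ and $Y\subset K$ is $(\lambda N^4)^{-1}$-dense, then*
$$
\|w\|_{C^\nu}\le C(\lambda N^3)^\nu\sup_Y|w|+\eta_N,
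\qquad
\|w\|_{C^\nu}\le C(\lambda N^4)^{\nu+d}\|w\|_{L^1}+\eta_N.
$$

*Proof.* Let $K'$ be a cube of side $\rho$, contained in a box in which $Y$ is $\rho N^{-3}$-dense. Every point of $K'$ is within $2\rho N^{-3}$ of $Y\cap K'$. For a polynomial $P$ of degree at most $N$, Markov's inequality gives $\|\partial_iP\|_{L^\infty(K')}\le2N^2\rho^{-1}\|P\|_{L^\infty(K')}$. Hence, for $N\ge8d$,
$$
\|P\|_{L^\infty(K')}\le2\sup_{Y\cap K'}|P|.
\tag{7}
$$

Take $\rho=(\lambda N)^{-1}$, and let $P$ be a Taylor polynomial of $w$ on $K'$ of degree $j-1$. A derivative of $w-P$ of order $i\le\nu$ is at most $N^CA_j\lambda^i(d/N)^{j-i}$ on $K'$. By (3), this is negligible for a suitable $j\le N$. Inequality (7) and $\nu$ further applications of Markov's inequality give the first estimate.

For the second, divide $K$ into cells with sides between $\frac12(\lambda N^4)^{-1}$ and $(\lambda N^4)^{-1}$. Apply the first estimate to a set containing one minimizer of $|w|$ from each cell. ∎

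**Lemma 2 (Approximation with polynomially bounded coefficients).** *With probability at least $1-e^{-cN}$, features for scale $\lambda$ have both of the following properties.*

1. *For all $\Theta$ and $\alpha$, we have $\|\partial^\alpha G_\Theta\|_{L^\infty(\mathbb R^d)}\le\|\Theta\|(2\pi N\sigma)^{|\alpha|}$.*
2. *For every $w$ of scale $\lambda$ on $K$, there is $\Theta$ with $\|\Theta\|\le D^2\|w\|_\infty$ and $\|G_\Theta-w\|_{C^\nu(K)}\le\eta_N$.*

*Proof.* Divide $[-\sigma,\sigma]^d$ into cubes of side $N^{-4}$. Each has Gaussian probability at least $c(\sigma N^4)^{-d}$. By (2) and a union bound, with the stated probability every cube contains some $b_i$, and all $|b_i|_\infty\le N\sigma$. The first property follows.

For the second, we first extend $w$ approximately. Put $M=\lambda N$ and identify $K$ affinely with $[-1,1]^d$. The function $w(\cos t_1,\dots,\cos t_d)$ has scale $\lambda$. Its Chebyshev coefficient of index $\mathbf i\neq0$ is therefore at most $N^CA_j(\lambda/|\mathbf i|_\infty)^j$ for every $j$, while the corresponding polynomial has $C^\nu$ norm at most $C|\mathbf i|_\infty^{2\nu}$. Truncation at $|\mathbf i|_\infty\le M$ gives a polynomial $P$ with
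$$
\|P-w\|_{C^\nu(K)}\le\eta_N,\qquad \|P\|_{L^\infty(K)}\le CM^d\|w\|_\infty.
$$
The last bound persists, up to a constant, on the box enlarged by $M^{-2}$. Multiply $P$ by a cutoff of scale $M^2$ that equals one on $K$ and is supported in the enlarged box. By Markov's inequality, the product $\tilde w$ has scale $M^2=\sigma/N$. Consequently,
$$
|\hat{\tilde w}(\xi)|\le N^CA_j\left(\frac{\sigma}{N|\xi|_\infty}\right)^j.
$$
The frequencies outside $[-\sigma,\sigma]^d$ thus contribute a negligible amount to $\tilde w$ in $C^\nu$.

Each remaining $\xi$ lies in a cube $K'\subset[-\sigma,\sigma]^d$ of side $1/N$. By (7) and the Hahn–Banach theorem, there are weights $\mu_i(\xi)$, supported on the $b_i\in K'$, such that $\sum_i|\mu_i(\xi)|\le2$ and
$$
P(\xi)=\sum_i\mu_i(\xi)P(b_i)\qquad\text{whenever }\deg P\le N.
$$
Using a fixed partition into such cubes and choosing the weights of least Euclidean norm makes them measurable. Apply this identity to the Taylor polynomial of $b\mapsto\partial_y^\alpha e^{2\pi ib\cdot y}$, for $y\in K$ and $|\alpha|\le\nu$. This gives
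$$
\Big\|e^{2\pi i\xi\cdot y}-\sum_i\mu_i(\xi)e^{2\pi ib_i\cdot y}\Big\|_{C^\nu(K)}\le N^C(C/N)^N.
$$
Integrate against $\hat{\tilde w}(\xi)$ and take real parts. The resulting coefficients have norm at most $C\sqrt D\,\sigma^dM^d\|w\|_\infty\le D^2\|w\|_\infty$. ∎

From now on, we work on the event that Lemma 2 holds for both feature matrices.

#### 3.4.2. Convergence of the lower-level solver

In this subsection, the norm $\|v\|$ of a function is that of $C^{\max(k,q)}(\Omega)$. The proof controls the distance to a reference coefficient vector, as in Hanke's analysis of LM [24].

**Proposition 1 (Convergence to the PDE solution).** *There is a negligible $\eta_N$ such that, for $\eta_N\le\tau\le H^{-9}$ and every $F'\le F_*$, the lower-level solver returns $\beta$ with $\|u_\beta-u_{F'}\|\le\tau$.*

*Proof.* For $F\le F_*$, the function $u_F$ has scale $\lambda_1$. Put $v=u_\beta-u_F$. After division by $1+\|\beta\|$, both $v$ and $\mathscr L_Fv$ have scale $N\sigma_1$. Apply the second estimate of Lemma 1 to $v$, then Assumption 1(2), and then the first estimate of Lemma 1 to each component of $\mathscr L_Fv$. For a power $H_0$ of $N$ whose exponent depends only on $n,m,k,q,\ell$, we obtain
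$$
\|v\|\le H_0\|\mathscr L_Fv\|_X+(1+\|\beta\|)\eta_N.
\tag{8}
$$

Write $v'=u_{\beta'}-u_F$ and $\tilde r(\beta')=r(\beta)+\mathbf J(\beta)(\beta'-\beta)$. After enlarging $H_0$, Assumption 1(1) and Taylor's formula give, for $\|v\|\le1$,
$$
\|\mathscr L_Fv'\|_X\le H_0\|v'\|,\qquad
\|\tilde r(\beta')-\mathscr L_Fv'\|_X\le H_0\|v\|(\|v\|+\|v'\|).
\tag{9}
$$
Assumption 1(3) and Lemma 1 similarly give $\|u_F-u_{\tilde F}\|\le\frac12H_0|F-\tilde F|+\eta_N$ for $F,\tilde F\le F_*$. We now set
$$
H=2NF_*D_1^2H_0.
$$

Let $F_i$ be the continuation frequencies. There are at most $2F_*H^{10}$ increments and at most $H^{11}$ LM steps, and
$$
\|u_{F_i}-u_{F_{i-1}}\|\le H_0H^{-10}\le H^{-9}.
\tag{10}
$$
Apply Lemma 2 to each difference in (10) and add the coefficients. This gives reference vectors with
$$
\beta_0^*=0,\qquad \sum_i\|\beta_i^*-\beta_{i-1}^*\|\le H,\qquad \|u_{\beta_i^*}-u_{F_i}\|\le\eta_N.
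\tag{11}
$$
Choose the negligible lower bound on $\tau$ so that $\tau\ge2^{-N}$, the last error in (11) is at most $\tau^2$, and the last term in (8) is at most $\tau^2$ whenever $\|\beta\|\le7H^2$.

We prove by induction that, before step $j$ at frequency $F_i$,
$$
\|v\|\le\delta_j,\qquad R:=\|\beta-\beta_i^*\|\le6H^2.
\tag{12}
$$
At the first step this follows from $u_0=0$, (10) and (11). Assume (12) up to the current step, and write $\delta=\delta_j$. By (9) and (11), $\|\tilde r(\beta_i^*)\|_X\le3H\delta^2$. Strong convexity of the objective in (5) gives
$$
\|\tilde r(\beta^+)\|_X^2+\delta^3\|\beta^+-\beta_i^*\|^2\le9H^2\delta^4+\delta^3R^2.
\tag{13}
$$
Thus an LM step increases $R^2$ by at most $9H^2\delta\le18H^{-7}$. Changes of the reference vector increase $R$ by at most $H$ in total. Since $\sqrt{(a+\sqrt b)^2+c}\le a+\sqrt{b+c}$ for $a,b,c\ge0$, we still have
$$
R\le H+\sqrt{18H^4}\le6H^2
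$$
after this step and after a possible change of reference. In particular, $\|\beta^+\|\le7H^2$.

Inequality (13) also gives $\|\tilde r(\beta^+)\|_X\le9H^2\delta^{3/2}$. For $v^+=u_{\beta^+}-u_{F_i}$, (8) and (9) then yield
$$
\|v^+\|\le9H^3\delta^{3/2}+H^2\delta(\delta+\|v^+\|)+\delta^2.
$$
As $\delta\le2H^{-9}$, it follows that $\|v^+\|\le22H^3\delta^{3/2}\le\delta/2\le\delta_{j+1}$.

After $N$ steps the error is at most $\delta_N=\tau$. By (10), the initial error at the next frequency is at most $\tau+H^{-9}\le\delta_0$. This completes the induction. ∎

#### 3.4.3. Existence and identification of the renormalization map

Let $K=[0,\bar h]\times Q\times K_z$, where $K_z$ is a fixed closed box containing all values of $Z$. We may decrease $\bar h$.

**Lemma 3 (Renormalization map).** *Under Assumption 2, there are maps $\mathcal R_N$ of scale $N$ on $K$ such that, for all $0<h\le\bar h$ and $x\in Q$,*
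$$
\big|\mathcal R_N\big(h,x,Z(h,x,\phi(x)/h)\big)-Z(h/N,x,N\phi(x)/h)\big|\le\eta_N.
$$

*Proof.* In case (W), compactness and (W2) show that, for small $\bar h$, the tori $Z(h,x,\mathbb T^r)$ are embedded and have tubular neighborhoods of a common radius. In such a neighborhood, let $\vartheta(h,x,z)\in\mathbb T^r$ be the parameter of the nearest point to $z$. It is regular by the implicit function theorem. Put
$$
\mathcal R_N(h,x,z)=\zeta(h,x,z)\,Z\big(h/N,x,N\vartheta(h,x,z)\big),
\tag{14}
$$
where $\zeta$ is a regular cutoff in the squared distance to the torus. This is well defined because $N$ is an integer. It has scale $N$ and satisfies the required relation exactly.

In case (S), we construct a regular real function $\vartheta$ on $K$ with the following property. At $z=Z(h,x,\theta)$ with $\theta=\phi(x)/h$,
$$
\vartheta=\theta\ \text{ if }|\theta|\le1,\qquad \pm\vartheta\ge1\ \text{ if }\pm\theta\ge1.
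\tag{15}
$$
Assume $\partial_\theta U^1>0$ on the front; the other sign is symmetric. The profile is Lipschitz in $(h,x)$, uniformly in $\theta$. Hence, for small $d_0$ and $\bar h\le d_0$, the following hold wherever $|\phi|\le2d_0$. The derivative $\partial_\theta U^1$ is positive on $[-3,3]$. The values of $U^1$ for $\theta\ge3$ exceed $U^1(h,x,2)$, and those for $\theta\le-3$ are below $U^1(h,x,-2)$.

Choose a regular nondecreasing function $\rho$ that equals $\theta$ on $[-1,1]$ and is constant on each half-line $\pm\theta\ge2$. Let $z^1$ be the latent coordinate corresponding to $U^1$. Compose $\rho$ with the inverse of $U^1(h,x,\cdot)|_{[-3,3]}$, and extend by constants in $z^1$. The resulting function $\vartheta_0$ is regular and satisfies (15) where $|\phi|\le2d_0$. Let $0\le\zeta_0\le1$ be a regular cutoff equal to one on $[-d_0,d_0]$ and supported in $(-2d_0,2d_0)$. Then
$$
\vartheta=\zeta_0(\phi)\vartheta_0+(1-\zeta_0(\phi))\operatorname{sign}\phi
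$$
satisfies (15) on all of $Q$.

Define $\mathcal R_N$ by (14) with $\zeta=1$. For $|\theta|\le1$ the relation is exact. For $\pm\theta\ge1$, both terms are within $Ce^{-cN}$ of $Z_\pm(h/N,x)$. ∎

The next lemma is the central step. Higher frequencies visit almost no new points of the latent space, so extrapolation in $F$ becomes interpolation there.

**Lemma 4 (Low frequencies determine all frequencies).** *Let $E$ have scale $N^6$ on $K$, and put $e(h,x)=E(h,x,Z(h,x,\phi(x)/h))$. Under Assumption 2,*
$$
\sup_{0<h\le h_*,\ x\in Q}|e(h,x)|\le C\max_{\mathcal T}|e|+\eta_N.
$$

*Proof.* **Case (W).** We use the van der Corput estimate [25, Ch. VIII, Prop. 5]. If $|\partial^\alpha\varphi|\ge c$ on the support of $\psi$, with $|\alpha|\ge1$, then
$$
\Big|\int e^{i\Lambda\varphi}\psi\,dx\Big|\le C\Lambda^{-1/|\alpha|}\big(\|\psi\|_\infty+\|\nabla\psi\|_{L^1}\big).
$$
The constant is uniform for supports in a fixed ball and for $\varphi$ bounded in $C^{|\alpha|+1}$.

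Put $\epsilon=N^{-12}$. Take any cube of side $\epsilon$ in $Q$ and any such cube in $\mathbb T^r$. Choose nonnegative smooth bumps $\psi$ and $\varrho$ supported in them, with $\int\psi=1$ and $\hat\varrho(0)=1$, such that
$$
\|\psi\|_\infty+\|\nabla\psi\|_{L^1}\le C\epsilon^{-n},\qquad \sum_j|\hat\varrho(j)|\le C\epsilon^{-r}.
$$
By (W1) and compactness, for each unit vector $\omega$ some derivative of $\omega\cdot\phi$ of order between $1$ and $\ell$ is at least $c$ in modulus on the support of $\psi$. Expanding $\varrho$ in its Fourier series gives, for $h\le h_*$,
$$
\int\psi(x)\varrho(\phi(x)/h)\,dx\ge1-C\epsilon^{-n-r}h^{1/\ell}\ge1-CN^{-p}>0.
$$
Here $n+r\le p$ follows from (W2).

Thus the points $(x,\phi(x)/h)$ are $O(N^{-12})$-dense in $Q\times\mathbb T^r$. For a training value of $h$, rounding $x$ to $Y$ changes $\phi/h$ by $O(N^{-12})$. It follows that the points
$$
(h/h_*,\,x,\,\phi(x)/h\bmod2\pi),\qquad(h,x)\in\mathcal T,
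$$
are $O(N^{-12})$-dense in $[0,1]\times Q\times[0,2\pi]^r$. On this box, the function $E(h_*t,x,Z(h_*t,x,\theta))$ has scale $N^6$. Lemma 1 proves the claim.

**Case (S).** First consider the layer $|\phi|\le Nh$. On $[0,1]\times Q'\times[-1,1]$, define
$$
w(t,x',s)=E(h,x,Z(h,x,Ns)),\qquad h=h_*t,\quad x=(x',\chi(x')+hNs).
$$
Since $Nh_*\le N^{-12}$, these points $x$ lie in $Q$, and $w$ has scale $N^7$. In the coordinates $(t,x',s)$, the training points in the layer are $O(N^{-12})$-dense. Lemma 1 gives the claim throughout the layer.

Next consider
$$
w_\pm(t,x)=E(h_*t,x,Z_\pm(h_*t,x))\quad\text{on }[0,1]\times\{x\in Q:\pm\phi(x)\ge0\}.
$$
A regular change of variables, affine in $x_n$, turns this domain into a box on which $w_\pm$ has scale $N^6$. Where $\pm\phi\ge Nh$, we have $|w_\pm-e|\le N^Ce^{-cN}$. The training points satisfying this inequality are $O(N^{-12})$-dense in the whole domain of $w_\pm$, again because $Nh_*\le N^{-12}$. Lemma 1 bounds $w_\pm$, and therefore bounds $e$ outside the layer. ∎

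#### 3.4.4. Convergence at all frequencies

**Theorem 1 (Subpolynomial and polylogarithmic cost).** *Under Assumptions 1 and 2, there are constants $C,c>0$ and a negligible sequence $\eta_N$ with the following property. For all large $N$, with probability at least $1-e^{-cN}$, Algorithm 1 satisfies, simultaneously for all $\tau\in[\eta_N,H^{-9}]$ and all $F\ge N^\kappa$,*
$$
\|\hat u_F-u_F\|_{L^\infty(Q)}\le F^C\tau.
\tag{16}
$$
*The bandwidths, the numbers of features and sample points, the training cost and the frequencies at which the PDE is evaluated are all at most $N^C$. Evaluating $\hat u_F$ at a point costs at most $N^C\log F$.*

*Consequently, for $F\ge2$ and $0<\varepsilon<1/2$, uniform error $\varepsilon$ on $Q$ is attained with probability at least $1-\varepsilon$, with all these quantities bounded by:*

1. *$C_\delta(F/\varepsilon)^\delta$ for every $\delta>0$, in the smooth setting;*
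2. *$C(\log(F/\varepsilon))^C$, in the Gevrey setting.*

*Proof.* Apply the second estimate of Lemma 1 to $u_{1/h}-U(h,\cdot,\phi/h)$, with $\lceil1/h\rceil$ in place of $N$. This difference has polynomial scale and negligible $L^1$ norm, so its $C^q$ norm is negligible in $1/h$. Hence
$$
\sup_{0<h\le h_*}\|z_h-Z(h,\cdot,\phi/h)\|_{L^\infty(Q)}\le\eta_N.
\tag{17}
$$
Proposition 1 gives $|\hat z_h-z_h|\le C\tau$ for every lower-level solve. We choose the lower bound on $\tau$ to dominate all the negligible errors in this proof.

By Lemma 2, there is $\Theta^*$ with $\|\Theta^*\|\le N^C$ and $|G_{\Theta^*}-\mathcal R_N|\le\eta_N$ on $K$. The map $G_{\Theta^*}$ is $N^C$-Lipschitz on $\mathbb R^p$. By Lemma 3 and (17), the objective in (4) is at most $N^C\tau^2$ at $\Theta^*$, and therefore also at $\hat\Theta$. Since $|\mathcal T|\le N^C$, it follows that $\|\hat\Theta\|\le N^C$ and that every training residual is at most $N^C\tau$.

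In particular, $\hat G$ is globally $N^C$-Lipschitz. Its bandwidth is $N^5$, so $E=\hat G-\mathcal R_N$ has scale $N^6$. The associated function $e$ in Lemma 4 is at most $N^C\tau$ on $\mathcal T$. Lemmas 3 and 4 and (17) now give
$$
|\hat G(h,x,z_h(x))-z_{h/N}(x)|\le N^C\tau\qquad\text{for all }0<h\le h_*,\ x\in Q.
$$

Let $e_l=\|z^{(l)}-z_{h_l}\|_{L^\infty(Q)}$. Then $e_0\le C\tau$ and, by (6),
$$
e_{l+1}\le N^Ce_l+N^C\tau.
$$
Thus $e_L\le N^{C(L+1)}\tau$ for a larger $C$. Since $N^{L+1}\le F$, this proves (16).

Training consists of polynomially many linear least-squares problems of polynomial size in $N$, and $L\le\log F/\log N$. This proves the cost bounds.

Finally, take the least sufficiently large $N$ for which $\eta_N\le\varepsilon F^{-C}$ and $e^{-cN}\le\varepsilon$, and put $\tau=\min\{\varepsilon F^{-C},H^{-9}\}$. If $F<N^\kappa$, use Proposition 1 directly. The two definitions of negligibility give the two stated bounds. ∎

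## 4. Application to benchmark equations

We consider spatially periodic problems on $\Omega=[0,T]\times[-1,1]^d$, and now write points as $(t,x)$. The operator $\mathscr B$ consists of the initial trace and the jumps of the normal derivatives of order at most two across opposite spatial faces. For $F\ge1$ we put $h=1/F$. For $0\le F\le1$ we keep $h=1$ and multiply the initial datum by $F$, so that $u_0=0$.

Two reductions apply to all three examples. First, it suffices to prove Assumption 1(2) for periodic $C^2$ functions that are smooth on the closed cell. To see this, let $[\cdot]_i$ denote the jump in direction $i$. Choose polynomials with $[P_j^{(j')}]=\delta_{jj'}$ for $0\le j,j'\le2$, and set
$$
\Pi_iv=v-\sum_{j=0}^2P_j(x_i)[\partial_i^jv]_i.
$$
These operators commute. The function $\Pi_1\cdots\Pi_dv$ is periodic and $C^2$, and it differs from $v$ in $C^3(\Omega)$ by at most $C\|\mathscr Bv\|_{C^{2d+3}}$.

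Second, in these examples $\partial_Fu_F$ solves the linearized problem with polynomially bounded data for $F\neq1$. Thus Assumption 1(3) follows from the other two parts after increasing $\ell$.

### 4.1. 1D viscous Burgers equation

Let $g$ be real analytic and periodic, and consider
$$
u_t+uu_x=hu_{xx},\qquad u(0,x)=g(x).
$$
Define
$$
\Phi(t,x,y)=\frac{(x-y)^2}{2t}+\int_0^yg.
$$

**Proposition 2.** *Let $0<t_0\le T$ and $|x_0|<1$. Suppose that $\Phi(t_0,x_0,\cdot)$ has one or two global minimizers, each nondegenerate. Then both assumptions hold in the Gevrey setting, with $q=0$, on a box that is a neighborhood of $(t_0,x_0)$ in $\Omega$.*

*Proof.* The Cole–Hopf formula [26] reads
$$
u=-2h\partial_x\log\psi,\qquad \psi=e^{th\partial_x^2}\psi_0,\qquad \psi_0(x)=\exp\Big(-\frac1{2h}\int_0^xg\Big).
$$
Cauchy's estimate on discs of radius $ch$ gives $|\psi_0^{(j)}|\le C^{j+1}j!\,h^{-j}\psi_0$. The heat kernel is positive, so $\psi$ satisfies the same bound. The heat equation and the Faà di Bruno formula now give Assumption 1(1). Assumption 1(2) follows from
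$$
\frac d{dt}\|v\|_{L^1_x}\le\|v_t+(uv)_x-hv_{xx}\|_{L^1_x}.
$$

For Assumption 2, write
$$
u=\frac{\int g(y)e^{-\Phi/2h}\,dy}{\int e^{-\Phi/2h}\,dy}.
$$
Suppose there are two minimizers. Near $(t_0,x_0)$ they continue analytically to local minimizers $y_-<y_+$, with values $\Phi_\pm$. Cutting off both integrals to their neighborhoods changes $u$ by $O(e^{-c/h})$.

Make the analytic change of variable $\Phi=\Phi_\pm+s^2/2$. Each localized integral becomes
$$
\sqrt{4\pi h}\,e^{-\Phi_\pm/2h}\,(e^{h\partial_s^2}b)(t,x,0),
$$
where $b$ is regular and compactly supported in $s$. The last factor is regular up to $h=0$, because $\partial_h$ acts on it as $\partial_s^2$. Denote this factor by $M_\pm>0$ in the denominator and by $M_\pm U_\pm$ in the numerator. Then $U_\pm|_{h=0}=g(y_\pm)=(x-y_\pm)/t$.

Since $\partial_x(\Phi_--\Phi_+)=(y_+-y_-)/t>0$, we can write $\Phi_--\Phi_+=2\mu(t,x)(x-\chi(t))$ with $\mu>0$ and $\chi$ analytic. The profile is
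$$
U=U_-+\frac{U_+-U_-}{1+(M_-/M_+)e^{-\mu\theta}},
$$
which satisfies (S) on a small box. With one minimizer, the same computation gives (W) with $r=0$. ∎

In the benchmark of [4,19], $g=-\sin\pi x$ and $T=1$. For $0<x<1$, symmetry forces a minimizer to be positive, and it solves $y-t\sin\pi y=x$. The left side is convex on $[0,1]$, vanishes at zero, and is at least one for $y\ge1$. The minimizer is therefore unique and nondegenerate. At $x=0$ there is one nondegenerate minimizer for $t<1/\pi$, and there are two for $t>1/\pi$.

Hence every point with $t>0$ and $|x|<1$ is covered, including the shock, except its point of formation $(1/\pi,0)$. Finitely many boxes cover any compact set of such points, at a total cost polylogarithmic in the inverse viscosity.

### 4.2. Semiclassical cubic Schrödinger equation

In any dimension $d$, consider
$$
ihu_t+\frac{h^2}2\Delta u=|u|^2u,\qquad u(0,x)=a_0(x)e^{i\phi_0(x)/h},
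\tag{18}
$$
where $a_0$ and the real phase $\phi_0$ are periodic and $a_0$ has no zeros. The nonlinearity is strong enough to change the leading phase.

**Proposition 3.** *For smooth data there is $T>0$, independent of $h$, such that both assumptions hold in the smooth setting with $Q=\Omega$ and $q=0$. For analytic data they hold in the Gevrey setting.*

*Proof.* **Regularity.** Following Grenier [27], write $u=ae^{iS/h}$ with complex $a$, where
$$
S_t+\tfrac12|\nabla S|^2+|a|^2=0,\qquad
a_t+\nabla S\cdot\nabla a+\tfrac12a\Delta S=\tfrac{ih}2\Delta a.
$$
The system for $(\operatorname{Re}a,\operatorname{Im}a,\nabla S)$ is symmetric hyperbolic, with the constant symmetrizer $\operatorname{diag}(1,1,\frac14I)$, plus a skew-adjoint constant-coefficient term. That term drops out of all Sobolev energy estimates. Hence a smooth solution exists, with uniform bounds, on a time interval independent of $h\in[0,1]$.

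Each derivative in $h$ solves a linear system of the same type, with a source built from lower $h$-derivatives. Thus $a$ and $S$ are smooth in $(h,t,x)$. For small $T$ we also have $|a|\ge c$.

For analytic data, write the system for $W=(a,\bar a,\nabla S)$ as
$$
W_t=h\mathcal DW+B(W,\nabla W),\qquad \mathcal D=\operatorname{diag}(\tfrac i2\Delta,-\tfrac i2\Delta,0),
$$
where $B$ is bilinear. Expand the Duhamel series in Fourier modes. A term with $j$ occurrences of $B$ contains $j+1$ Fourier coefficients of $W(0)$; let $\Xi$ be the sum of the lengths of their frequencies. The term depends on $h$ only through a factor $e^{ih\omega}$ under its time integrals, where $\omega$ is real and $|\omega|\le C(j+1)\Xi^2$.

Take absolute values under the integrals and weight each term by $e^{\rho\Xi}$. By induction on $j$, their sum is bounded by the $t^j$ term of the Taylor series solving
$$
w_t=Cww_\rho,\qquad w(0,\rho)=\sum_\xi|\hat W(0,\xi)|e^{\rho|\xi|}.
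$$
For a small fixed $\rho>0$, the Cauchy–Kovalevskaya theorem bounds this term by $C(Ct)^j$. Applying $\partial_h^i\partial_x^\alpha$ multiplies an integrand by at most
$$
(C(j+1)\Xi^2)^i\,\Xi^{|\alpha|}\le C^{i+|\alpha|+1}(i!)^3|\alpha|!\,e^{j+\rho\Xi}.
$$
So, for small $T$, $W$ is Gevrey in $h$ and analytic in $x$.

By the equation, $\partial_t^lW$ is a sum of at most $2^ll!$ expressions, each built from $W$ by $l$ applications of $h\mathcal D$ or $B(\cdot,\nabla\cdot)$. Cauchy estimates on $l$ nested complex strips cost at most $Cl^2$ per application. Hence $W$, and therefore $S$, is Gevrey in all variables.

This proves Assumption 1(1) in both settings; the same bounds apply to the scaled data used for $F\le1$.

**Profile.** Take $\phi=S|_{h=0}$ and
$$
U=a\,e^{i(S-\phi)/h}e^{i\theta}.
$$
This profile is regular, and the remainder in Assumption 2 is zero. Condition (W1) holds because $\phi_t<0$, and (W2) holds because $a\ne0$.

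**Stability.** For $F\le1$, the usual $L^2$ estimate suffices. For $F\ge1$, we use a weighted energy of the kind used in [28]. Put $\varrho=|u|^2$, $\mathbf c=h\operatorname{Im}(\nabla u/u)$ and $D_t=\partial_t+\mathbf c\cdot\nabla$. The functions $\varrho$, $1/\varrho$ and $\mathbf c$ have uniformly bounded derivatives, and $\varrho_t+\nabla\cdot(\varrho\mathbf c)=0$.

If $v=uw$ has linearized residual $uf$, then
$$
ihD_tw=\mathcal Aw+f,\qquad
\mathcal Aw=-\frac{h^2}{2\varrho}\nabla\cdot(\varrho\nabla w)+2\varrho\operatorname{Re}w.
$$
With $\langle f,g\rangle=\operatorname{Re}\int\varrho f\bar g$, define
$$
\mathcal E=\langle\mathcal Aw,w\rangle=\int\varrho\Big(\frac{h^2}2|\nabla w|^2+2\varrho(\operatorname{Re}w)^2\Big).
$$
The continuity equation gives $\dot{\mathcal E}=2\langle\mathcal Aw,D_tw\rangle+O(\mathcal E)$. Since $\langle\mathcal Aw,i\mathcal Aw\rangle=0$, we obtain
$$
\dot{\mathcal E}\le C\mathcal E+Ch^{-1}\mathcal E^{1/2}\|f\|_{H^1}.
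$$
Testing the equation with $iw$ also gives
$$
\frac d{dt}\langle w,w\rangle^{1/2}\le Ch^{-1}(\mathcal E^{1/2}+\|f\|_{L^2}).
$$
Gronwall's inequality now gives Assumption 1(2), since division by $u$ costs only a factor $C/h$ in $H^1$. ∎

### 4.3. Linear Schrödinger equation beyond caustics

Replace $|u|^2u$ in (18) by $V(x)u$, where $V$ is real, smooth and periodic. Keep smooth data with $a_0\neq0$, and let $T$ be arbitrary. The rays are the trajectories of the Hamiltonian $|\xi|^2/2+V(x)$ that start at $(y,\nabla\phi_0(y))$.

We use Maslov's theorem [29, §12], applied to the periodic problem by a partition of unity. Suppose that $x_0$ is a regular value of the time-$t_0$ ray map, and is reached by $r$ rays. Then, in $L^2$ near $(t_0,x_0)$,
$$
u=\sum_{j=1}^ra_j(h,t,x)e^{i\phi_j(t,x)/h}+O(h^\infty).
$$
The phases are smooth, and $\nabla_x\phi_j(t_0,x_0)$ is the momentum of the $j$-th ray. Each amplitude has a complete expansion in powers of $h$, with a nonzero leading term.

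**Proposition 4.** *If these phases satisfy (W1) at $(t_0,x_0)$ for some $\ell$, then both assumptions hold on a box around that point in the smooth setting, for every $q\ge r-1$.*

*Proof.* Unitarity and the Sobolev estimates obtained by commuting the equation with $h\nabla$ give Assumption 1. By Borel's lemma, the amplitudes can be taken smooth up to $h=0$.

The $r$ momenta are distinct because the Hamiltonian flow is injective. For a spatial multi-index $\alpha$,
$$
Z_\alpha|_{h=0}=\sum_j(i\nabla_x\phi_j)^\alpha a_j|_{h=0}\,e^{i\theta_j}.
$$
Polynomials of degree $r-1$ interpolate arbitrary values at $r$ distinct points. Hence each $e^{i\theta_j}$ is a linear function of $Z|_{h=0}$, which proves (W2). Both (W1) and (W2) persist nearby. ∎

The cost is therefore $(F/\varepsilon)^{o(1)}$, however many caustics the wave has crossed before reaching the box. The algorithm computes no rays or Maslov indices.

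### 4.4. Comparison with fixed bases

Equation (18) has the solutions $\sqrt\omega\,e^{-iF\omega t}$, $1\le\omega\le2$. The assumptions, and hence the polylogarithmic bound, hold uniformly over this family.

Those solutions with $F\omega T\in2\pi\mathbb Z$ form an orthogonal set of $J\ge FT/2\pi-1$ functions. Suppose a linear space approximates each with relative $L^2$ error at most $1/2$. The squared norms of the projections of the normalized solutions sum to at least $3J/4$. By Bessel's inequality, they sum to at most the dimension of the space. Thus every basis chosen independently of the initial datum needs order $F$ functions, and learning the basis gives an exponential saving.

The depth in (6) also has the optimal order for layers with Lipschitz constant $N^C$. A uniform approximation of one of these solutions with error $1/2$ has Lipschitz constant at least $cF$, so it requires at least $c\log F/\log N$ such layers.

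## 5. Conclusion and future work

We proved that a learned Fourier-enhanced basis can remove the polynomial cost of high frequencies and thin fronts in nonlinear PDEs. LM solves at low frequency determine a renormalization layer, and repeated application of that layer reaches frequencies far beyond the training range. The guarantee accounts for approximation, sampling and optimization.

The result is asymptotic and assumes exact arithmetic. Its exponents are large and have not been optimized, and we make no claim about practical performance. It does not establish the same bound for the gradient updates of FALM-PINN. It also excludes boxes that contain a caustic or a point where shocks form or merge. Treating these points may require a latent representation that retains several earlier scales. Another direction is to verify the assumptions for viscous systems of conservation laws and for diffuse interfaces.

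## Appendix A. Worked example: the high-frequency heat equation

The heat benchmark of [19] is $u_t=(F\pi)^{-2}u_{xx}$, with solution $u_F=e^{-t}\sin(F\pi x)$. For real $F\ge1$, take the initial and Dirichlet data from this formula, and for $F\le1$ scale the data as in Section 4. The maximum principle gives Assumption 1(2), and the other two parts follow from the formula.

With $q=1$ and $\theta=\pi x/h$, the latent vector is
$$
z_h=(u,hu_t,hu_x)=e^{-t}(\sin\theta,\,-h\sin\theta,\,\pi\cos\theta).
$$
Its components determine $\zeta=e^t(z^3/\pi+iz^1)=e^{i\theta}$, so (W) holds in the Gevrey setting. On the latent circle, the renormalization map is
$$
\mathcal R_N(h,t,x,z)=e^{-t}\Big(\operatorname{Im}\zeta^N,\ -\frac hN\operatorname{Im}\zeta^N,\ \pi\operatorname{Re}\zeta^N\Big).
$$
Its derivatives are bounded independently of $F$. Phase 2 learns this map from computed solutions, and Theorem 1 shows that a bandwidth polylogarithmic in $F$ suffices.
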